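# Sharp Phase Transitions for Exact Recovery in Multilayer Spectral Graph Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A multilayer graph can be clustered by applying spectral clustering to a convex combination of its layers. In a model with arbitrary within-cluster edges (signal) and random between-cluster edges (noise), Chen and Hero gave bounds on a critical noise level for this method. This paper identifies the critical value $t^*$ and determines how much noise can be tolerated if every node is to be classified correctly. Let the noise level $t$ satisfy $nt=n^{\alpha+o(1)}$, where $n$ is the number of nodes. The worst-case threshold for $t/t^*$ over signals with bounded weights is $4\alpha(1-2\alpha)/(1-\alpha)^2$ for $\alpha<1/3$, and $1$ for $\alpha\ge 1/3$. If the signal may depend on the noise, it is $\alpha(2-3\alpha)/(1-\alpha)^2$ for $\alpha<1/2$, and $1$ for $\alpha\ge1/2$. We prove both recovery below these thresholds and failure above them.

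## 1. Introduction

A multilayer graph records several relations on one set of nodes. Multilayer spectral graph clustering (SGC) averages the layers, embeds the nodes using the lowest eigenvectors of the resulting Laplacian, and applies K-means. Chen and Hero [1] studied this method without distributional assumptions on the edges inside the clusters. Their main theorem concerns dense graphs and places a critical noise level between two bounds.

Two questions remain: (1) what is the critical value, and (2) does noise below it imply that all nodes are clustered correctly? The first has a short answer, which also corrects the theorem of [1] for three or more clusters. The second is the main subject of this paper. The answer is yes when a node has at least $n^{1/3}$ noise edges on average. For polynomially sparser noise, exact recovery has its own, strictly smaller threshold, which we compute. We also compute the threshold for a signal chosen after the noise is revealed.

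## 2. Related Work

The phase transition analysis of [1], expanded in [2], builds on the single-layer analysis of [3]. For stochastic block models, layer weights are optimized in [8], and entrywise eigenvector bounds leading to exact recovery are proved in [5, 6, 7]. Entrywise bounds for semirandom spectral ranking appear in [10].

The closest work is that of Bhaskara et al. [4]. They consider two equal clusters with arbitrary unweighted interiors and between-cluster edge probability $t$. An adversary may add internal edges after seeing the noise. They prove that the signs of the Fiedler vector recover the clusters if the internal degrees are at least $C_1(nt/2+\sqrt n)$ and the expected Laplacian satisfies

$$\lambda_3-\lambda_2\ \ge\ \sqrt n+C_2nt+C_3\big(\sqrt{nt\log n}+\log n\big).\tag{1}$$

They ask whether these requirements can be lowered. We find the optimal gap to leading order whenever $nt$ is a power of $n$. Our results allow any fixed number of unequal clusters.

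Several ideas are borrowed. The leave-one-out argument follows [5, 6]. Deriving $\ell_p$ estimates from a spectral gap is a known technique for Markov semigroups [11, 12]; we use the Stroock–Varopoulos inequality for this. Our counterexample is a discrete analogue of a hyperbolic cusp, whose $L^p$ spectrum depends on $p$ [13]. A second-order eigenvector bias, related to the one exploited here, is studied for low-rank signals in [9].

## 3. Multilayer Signal Plus Noise Model

The $n$ nodes are divided into clusters $V_1,\dots,V_K$ of sizes $n_k\ge c_0n$, where $K\ge2$ and $c_0>0$ are fixed. Layer $\ell$ has a symmetric nonnegative weight matrix $W^{(\ell)}$. For given layer weights $w_\ell\ge0$ summing to one, the aggregated graph has weight matrix $W=\sum_\ell w_\ell W^{(\ell)}$.

The *noise* consists of the between-cluster entries of $W$. We assume that they are independent, lie in $[0,1]$, and have a common mean $t>0$. For the block-wise identical noise of [1], $t$ is the weighted average of the layers' noise levels. Unbounded weights are treated in Corollary 1. We write $d=nt$.

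The *signal* consists of the within-cluster entries, which are arbitrary. It is *fixed* if it is deterministic, and *adaptive* if it may depend on the noise. A random signal independent of the noise reduces to a fixed one by conditioning.

## 4. Multilayer Spectral Graph Clustering via Convex Layer Aggregation

### 4.1 Notations and mathematical formulations

Let $L$ be the Laplacian of $W$, and $L_k$ the Laplacian of the subgraph on $V_k$. Eigenvalues are listed in increasing order. The columns of $Y\in\mathbb R^{n\times(K-1)}$ are orthonormal eigenvectors, orthogonal to $\mathbf 1$, for $\lambda_2(L),\dots,\lambda_K(L)$. The sum of these eigenvalues is $S_{2:K}(L)$. SGC achieves *exact recovery* if $\{V_k\}$ is the unique minimizer of the K-means objective on the rows of $Y$.

We write $|x|$ for the Euclidean norm, $\|x\|_p=(n^{-1}\sum_v|x_v|^p)^{1/p}$ for the averaged $p$-norm, and $\|A\|$ for the spectral norm. Let $P$ be the orthogonal projector onto cluster-wise constant vectors, and $Q=I-P$. Let the columns of $U$ be an orthonormal basis of the cluster-wise constant vectors orthogonal to $\mathbf 1$. The row-wise error is

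$$\operatorname{err}(Y)=\sqrt n\,\min_{O\text{ orthogonal}}\ \max_v\,|e_v^T(YO-U)|.$$

List the numbers $\lambda_j(L_k)/n_k$, for $j\ge2$ and all $k$, as $t_1\le t_2\le\cdots$, and define

$$t^*=t_1=\min_k\frac{\lambda_2(L_k)}{n_k},\qquad t^{**}=t_{K-1}.$$

Finally, let $\phi(x)=4x(1-x)$.

### 4.2 Phase transitions in the eigenspace

Theorem 1 locates the noise levels at which the columns of $Y$ stop being approximately cluster-wise constant.

**Theorem 1 (critical values).** *Fix $\epsilon\in(0,1)$ and let $d\ge\log n$. There is $C=C(K,c_0,\epsilon)$ such that, with probability at least $1-n^{-2}$, the following hold for all signals.*

*(a) If $\nu_1\le\nu_2\le\cdots$ lists the numbers $\lambda_j(L_k)-n_kt$ for $j\ge2$ and all $k$, then*
$$\Big|S_{2:K}(L)-(K-1)d-\sum_{i<K}\min(\nu_i,0)\Big|\le C\sqrt{d\log n}.$$

*(b) If $|t-t_i|\ge\epsilon t$ for all $i<K$, then*
$$\Big|\,\|PY\|_F^2-\#\{i<K:t_i>t\}\Big|\le C\log n/d.$$

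*(c) If $t^{**}\le(1-\epsilon)t$ and $d\ge C\log^2n$, exact recovery fails.*

Theorem 1(b) shows that all $K-1$ cluster directions are present below $t^*$. One is lost at each $t_i$, and none remains above $t^{**}$. For $K=2$ we have $t^*=t^{**}$, which closes the gap between the bounds of [1]. For $K\ge3$ there is in general more than one transition; see Section 5.1.

### 4.3 Phase transitions in exact recovery

Theorem 1 controls the rows of $Y$ only on average. Our main result determines when all of them are classified correctly. Put $\gamma=1$ for fixed signals and $\gamma=1/2$ for adaptive signals. For $\alpha\in(0,1]$ define

$$\beta=\min\Big\{\frac12,\ \frac{\gamma\alpha}{1-\alpha}\Big\},\qquad \rho_c=\phi(\beta),\tag{2}$$

with $\beta=1/2$ when $\alpha=1$.

**Theorem 2 (sharp threshold).** *Suppose $d=n^{\alpha+o(1)}$, and fix $\rho>0$.*

*(a) If $\rho<\rho_c$, then for every signal with weights in $[0,1]$ and $t\le\rho t^*$, SGC achieves exact recovery with probability at least $1-n^{-2}$ for large $n$.*

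*(b) Let $\rho>\rho_c$, and let the noise entries be i.i.d. with variance $\sigma^2\ge c_0t$. Then there is an unweighted signal with $t\le\rho t^*$ for which exact recovery fails with probability $1-o(1)$. In the adaptive case, it is obtained by adding within-cluster edges to a fixed signal that already satisfies $t\le\rho t^*$.*

*For $K=2$, part (a) also holds for clustering by the signs of $Y$, as does part (b) when $\rho_c<1$.*

Formula (2) has the following interpretation. A fixed signal can bias the scaled eigenvectors by order $d^{-1}$, through the variance of the noise. An adaptive signal can bias them by order $d^{-1/2}$. When $t/t^*=\phi(b)$ with $b<1/2$, a cluster can amplify this bias by about $(n/d)^b$ on a small set of nodes. The threshold occurs where $(n/d)^b=d^\gamma$.

In the model of [4], the gap in (1) equals $n(t^*-t)/2$ for $t<t^*$, and added edges cannot decrease $t^*$. Theorem 2 with $\gamma=1/2$ therefore shows that the optimal gap is $\frac12(\rho_c^{-1}-1)d+o(d)$. No $\sqrt n$ term is needed. However, the coefficient of $d$ diverges as $\alpha\to0$, so (1) with $\sqrt n$ deleted is insufficient for any universal $C_2$.

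### 4.4 Finite-sample row-wise bounds

Theorem 2(a) follows from a bound that also covers polylogarithmic degrees and large signal weights.

**Theorem 3 (row-wise error).** *Let $p\in[2,\infty)$, $\epsilon\in(0,1)$, $B\in[1,\infty]$ and $\Gamma>0$ be deterministic. Consider signals with weights at most $B$ such that*

$$(1+\epsilon)d\ \le\ \Gamma\ \le\ \phi(1/p)\,nt^*.\tag{3}$$

*Put $\zeta=\sqrt{\log n/\Gamma}$ and $N=\min\{n,Bn/\Gamma\}$. There are $c,C>0$, depending only on $K,c_0,\epsilon$, such that for $n\ge C$ the following hold with probability at least $1-n^{-2}$.*

*(a) If the signal is fixed and $\zeta+N^{1/p}\zeta^2\le c$, then $\operatorname{err}(Y)\le C(\zeta+N^{1/p}\zeta^2)$.*

*(b) If $N^{1/p}\zeta\le c$ and $\min\{\zeta^{2/p},d/\Gamma\}\le c$, then $\operatorname{err}(Y)\le CN^{1/p}\zeta$ for all such signals simultaneously.*

*In both cases SGC achieves exact recovery.*

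**Corollary 1.** *Let the signal weights be arbitrary, and fix $\epsilon\in(0,1)$.*

*(a) Suppose, as in [1], that the signal is fixed and that the noise between each pair of clusters has a law independent of $n$, with mean $t$ and finite fourth moment. With probability $1-o(1)$, exact recovery holds if $t\le(1-\epsilon)t^*$ and fails if $t^{**}\le(1-\epsilon)t$.*

*(b) In the model of Section 3, with probability at least $1-n^{-2}$ for large $n$, exact recovery holds for every adaptive signal with $\min_k\lambda_2(L_k)\ge C(d+\log n)\log n$.*

Corollary 1(a) gives exact recovery up to the critical value in the original dense model. Corollary 1(b) admits internal degrees of order $\log^2n$, whereas [4] requires order $\sqrt n$. All proofs are in the Appendix.

## 5. Examples

### 5.1 Phase transitions incurred by noise levels

Theorem 1 of [1] asserts that $\|PY\|_F^2$ drops from $K-1$ to $0$ at a single noise level. For clusters of equal size $m$, that level is given as $\min_kS_{2:K}(L_k)/((K-1)m)$.

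Take $K=3$, and let $V_2,V_3$ be complete graphs with unit weights. Split $V_1$ into halves, with weight $1$ on pairs inside a half and weight $1/5$ on pairs across the halves. Then $\lambda_2(L_1)=m/5$ and $\lambda_3(L_1)=3m/5$, so the value in [1] is $2/5$. By Theorem 1(b) above, however, $\|PY\|_F^2\to1$ for every $t\in(1/5,3/5)$. The single-transition statement thus fails for general signals when $K\ge3$.

### 5.2 Phase transitions incurred by sparsity and layer weights

The table evaluates $\rho_c$.

| $\alpha$ | $1/10$ | $1/5$ | $1/4$ | $1/3$ | $\ge1/2$ |
|---|---|---|---|---|---|
| fixed signal | $32/81$ | $3/4$ | $8/9$ | $1$ | $1$ |
| adaptive signal | $17/81$ | $7/16$ | $5/9$ | $3/4$ | $1$ |

As a function of the layer weights, $t$ is linear. The value $t^*$ is concave, being a minimum of linear functions. Hence the layer weights satisfying $t\le\rho t^*$ form a convex set.

## 6. Conclusion

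The eigenspace used by multilayer SGC has its first phase transition at $t^*=\min_k\lambda_2(L_k)/n_k$. Exact recovery has the worst-case threshold $\rho_ct^*$. This is strictly smaller than $t^*$ when $\alpha<1/3$ for fixed signals, and when $\alpha<1/2$ for adaptive ones. Particular signals may tolerate more noise. The boundary case $\rho=\rho_c$ and block-wise non-identical noise are not treated here.

## Appendix: Proofs

Constants $c,C$ may change from line to line.

### A. Preliminaries

We use two standard results.

*Bernstein's inequality* [14]. Let $X_i$ be independent centered symmetric $m\times m$ matrices with $\|X_i\|\le M$ and $\|\sum\mathbb EX_i^2\|\le V$. Then $\Pr(\|\sum X_i\|\ge s)\le2m\exp(-s^2/(2V+2Ms/3))$.

*The Davis–Kahan theorem* [15]. Let $\Pi,\Pi'$ project onto the lowest $K$ eigenvectors of symmetric matrices $A,A'$. If $\lambda_{K+1}(A)-\lambda_K(A')\ge\Delta>0$, then $\|\Pi-\Pi'\|\le\|(A-A')\Pi'\|/\Delta$.

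Put $\xi_{vw}=W_{vw}-t$ for between-cluster pairs and $\xi_{vw}=0$ otherwise. Let $\Xi=(\xi_{vw})$, with rows $\xi_v$. Set $\delta_{vk}=\sum_{w\in V_k}\xi_{vw}$ and $\delta_v=\sum_k\delta_{vk}$. Then $L=\bar L+E$, where

$$E=\operatorname{diag}(\delta)-\Xi=\sum_{v<w}\xi_{vw}(e_v-e_w)(e_v-e_w)^T,$$

$$(\bar Lx)_v=(L_kx)_v+t(n-n_k)x_v-t\sum_{w\notin V_k}x_w\qquad(v\in V_k).\tag{4}$$

By (4), $\bar L\mathbf 1=0$ and $\bar LU=dU$; for two equal clusters this is used in [4]. On mean-zero vectors supported in $V_k$, the matrix $\bar L-d$ acts as $L_k-n_kt$. The remaining eigenvalues of $\bar L$ are therefore the numbers $d+\nu_i$.

**Lemma 1.** *Let $D\ge\max(d,\log n)$ and $\eta=\sqrt{D\log n}$. With probability at least $1-n^{-3}$,*

$$\|E\|,\ \|\Xi\|,\ \max_{v,k}|\delta_{vk}|\le C\eta,\qquad \max_v\sum_w|\xi_{vw}|\le C(d+\log n),\qquad\|PEP\|\le C\log n.$$

*Proof.* We have $|\xi_{vw}|\le1$, $\mathbb E\xi_{vw}^2\le t$ and $\mathbb E|\xi_{vw}|\le2t$. Bernstein's inequality applies to $E$ with $M=2$ and $V=2d$. Its scalar form bounds $\delta_{vk}$ and $\sum_w|\xi_{vw}|$, and the bound on $\Xi=\operatorname{diag}(\delta)-E$ follows.

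In the basis $\mathbf 1_{V_k}/\sqrt{n_k}$, each entry of $PEP$ is a sum of at most $n^2$ independent variables $\xi_{vw}$ with coefficients $O(1/n)$. The scalar inequality applies again. ∎

This event does not involve the signal. We work on it from now on.

### B. Proof of Theorem 1

Take $D=d$. On $\mathbf 1^\perp$, the lowest $K-1$ eigenvalues of $\bar L$ are $d+\min(\nu_i,0)$ for $i<K$. Weyl's inequality gives (a).

For (b), put $\Delta=\epsilon c_0d$ and $J=\#\{i<K:t_i<t\}$. We may assume $\|E\|\le\Delta/2$, since otherwise the claim is trivial. Let $y$ be a column of $Y$, with eigenvalue $\lambda$.

If $y$ is among the first $J$ columns, then $\lambda\le d-\Delta/2$. Since $(\lambda-d)Py=PEy$, we get $|Py|\le2\|E\|/\Delta$.

Otherwise $J<K-1$, so every $|\nu_i|$ is at least $\Delta$, and $|\lambda-d|\le\|E\|$. Hence $|(\bar L-d)y|\le2\|E\|$, and

$$|Qy|\le2\|E\|/\Delta.\tag{5}$$

Summing over the columns proves (b).

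For (c), a partition with averaging projector $P'$ has K-means cost $K-1-\|P'Y\|_F^2$. By (b), $\|PY\|_F^2\le C\log n/d$.

Choose the sign of a column $y$ so that its positive entries $y_{(1)}\ge y_{(2)}\ge\cdots$ have squared sum at least $1/2$. Then $jy_{(j)}^2\ge1/(2+2\log n)$ for some $j$. Any $K$-partition that separates these $j$ nodes from the others has $\|P'Y\|_F^2\ge jy_{(j)}^2$. It has smaller cost than $\{V_k\}$ when $d\ge C\log^2n$. ∎

### C. Proof of Theorem 3

Since $t^*\le B$, we have $N\ge1$, so $\zeta\le c$ in both parts. Use Lemma 1 with $D=\Gamma$. Then $\eta=\zeta\Gamma$ and $\log n=\zeta^2\Gamma$. Let $R$ be the inverse of $\bar L-d$ on the range of $Q$, extended by zero on the range of $P$.

**Lemma 2.** *Under (3), $\lambda_{K+1}(\bar L)\ge d+c\Gamma$, so $\|R\|\le C/\Gamma$. Moreover, for every $f$,*

$$\|Rf\|_p\le\frac C\Gamma\|f\|_p,\qquad\|Rf\|_\infty\le\frac C\Gamma\big(N^{1/p}\|f\|_p+\|f\|_\infty\big).$$

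*Proof.* Work on one cluster $V_k$, with norms and inner products averaged over $V_k$. This changes only constants. Put

$$\varphi=\phi(1/p)=\frac{4(p-1)}{p^2},\qquad\mu=n_kt,\qquad g=\frac{n_k\Gamma}{n\varphi}.$$

By (3), $\lambda_2(L_k)\ge g\ge\varphi g\ge(1+\epsilon)\mu$, and $\varphi g\ge c_0\Gamma$. This proves the first claim. The vector $x=Rf$ has mean zero and solves $(L_k-\mu)x=Qf$. Hence $\|x\|_2\le C\|f\|_p/g$.

Write $a^{[s]}=\operatorname{sign}(a)|a|^s$. Cauchy–Schwarz applied to $\int_b^a|s|^{p/2-1}ds$ gives the Stroock–Varopoulos inequality

$$(a-b)(a^{[p-1]}-b^{[p-1]})\ge\varphi\,(a^{[p/2]}-b^{[p/2]})^2.$$

Sum it over the weighted edges and use $\lambda_2(L_k)\ge g$:

$$\langle x^{[p-1]},L_kx\rangle\ge\varphi g\operatorname{Var}(x^{[p/2]})\ge\varphi g\big(\|x\|_p^p-\|x\|_2\|x\|_p^{p-1}\big).$$

The last step uses $(\operatorname{avg}|x|^{p/2})^2\le\operatorname{avg}|x|\cdot\operatorname{avg}|x|^{p-1}$. By Hölder's inequality, the left side is at most $\mu\|x\|_p^p+2\|f\|_p\|x\|_p^{p-1}$. Therefore

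$$(\varphi g-\mu)\|x\|_p\le2\|f\|_p+\varphi g\|x\|_2\le C\|f\|_p,$$

which is the $p$-norm bound.

Let $D_v$ be the within-cluster weighted degree of $v$. Testing $L_k$ on $e_v$ gives $D_v\ge(1-1/n_k)g$, so $D_v-\mu\ge cD_v\ge c\Gamma$. The equation at $v$ reads

$$(D_v-\mu)x_v=\sum_{w\in V_k}W_{vw}x_w+(Qf)_v.$$

By Jensen's inequality, $D_v^{-1}\sum_{w\in V_k}W_{vw}|x_w|\le(Bn/D_v)^{1/p}\|x\|_p$. Together with the trivial bound $\|x\|_\infty\le n^{1/p}\|x\|_p$, this proves the last claim. ∎

**The error equation.** Let $\Pi=\mathbf 1\mathbf 1^T/n+YY^T$ and $\kappa=\sqrt n\max_v|\Pi e_v|\ge1$. Davis–Kahan gives $\|\Pi-P\|\le C\zeta$.

For a column $s$ of $\sqrt nU$, put $x=\Pi s-s$. Then $\|s\|_\infty\le C$ and $\|x\|_\infty\le C\kappa$. Let $\mathcal E$ be the largest value of $\|x\|_\infty$ over the columns. Every unit vector in the range of $\Pi$ is the image of a cluster-wise constant vector of length at most $2$. Hence

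$$\kappa\le C(1+\mathcal E).\tag{6}$$

Since $(L-d)\Pi s=\Pi Es$, we have $(\bar L-d)x=\Pi Es-Es-Ex$. Thus

$$x=Px-REs+Rf,\qquad f=\Pi Es-Ex.\tag{7}$$

From $Px=-P(I-\Pi)Ps$ we get $\|Px\|_\infty\le C\|Px\|_2\le C\zeta^2$. Also,

$$\|\Pi Es\|_\infty\le\kappa\|\Pi Es\|_2\le\kappa\big(\|PEP\|+\|\Pi-P\|\,\|E\|\big)\le C\kappa\zeta^2\Gamma.\tag{8}$$

**Part (a).** We apply Bernstein's inequality $O(n)$ more times, each with failure probability at most $n^{-5}$.

First, the vector $r=Re_v$ is deterministic, and $|r|\le C/\Gamma$. The sum

$$(REs)_v=\sum_{i<j}\xi_{ij}(r_i-r_j)(s_i-s_j)$$

has terms bounded by $C/\Gamma$ and variance at most $Cd|r|^2\le C/\Gamma$. Hence $\|REs\|_\infty\le C\zeta$.

Next we show that

$$\|\Xi x\|_\infty\le C\kappa\log n.\tag{9}$$

Fix $v$, and let $E'=\sum_w\xi_{vw}(e_v-e_w)(e_v-e_w)^T$. Then $\|E'\|\le|\delta_v|+2|\xi_v|+1\le C\eta$. Define $\Pi',\kappa',x'$ from $L-E'$ in the same way as $\Pi,\kappa,x$ were defined from $L$. They are independent of $\xi_v$.

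Let $y$ range over an orthonormal basis of the range of $\Pi'$, chosen independently of $\xi_v$. Conditionally on $y$, Bernstein's inequality gives

$$|(E'y)_v|=\Big|\sum_w\xi_{vw}(y_v-y_w)\Big|\le C\eta\|y\|_\infty.$$

The other coordinates of $E'y$ have total Euclidean norm at most $2|\xi_v|\|y\|_\infty$. Since $\|y\|_\infty\le\kappa'/\sqrt n$, Davis–Kahan yields $\sqrt n\|\Pi-\Pi'\|\le C\zeta\kappa'$. It follows that $\kappa'\le\kappa+C\zeta\kappa'$. So $\kappa'\le2\kappa$, and $|x-x'|\le C\zeta\kappa$.

We also have $\|x'\|_2\le C\zeta$ and $\|x'\|_\infty\le C\kappa$. A further conditional application of Bernstein's inequality gives

$$|\xi_v^Tx|\le C\big(\eta\|x'\|_2+\|x'\|_\infty\log n\big)+|\xi_v|\,|x-x'|\le C\kappa\log n.$$

This proves (9).

By (8) and (9), $|f_v|\le C\Gamma(\zeta^2\kappa+\zeta|x_v|)$ for all $v$. Equation (7) and Lemma 2 give $\|x\|_p\le C\zeta\kappa+C\zeta\|x\|_p$, so $\|x\|_p\le C\zeta\kappa$. Consequently $\|f\|_p\le C\Gamma\zeta^2\kappa$ and $\|f\|_\infty\le C\Gamma\zeta\kappa$. The last bound of Lemma 2 now gives

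$$\mathcal E\le C(\zeta+N^{1/p}\zeta^2)\kappa.\tag{10}$$

**Part (b).** Only the event of Lemma 1 is used. By Riesz–Thorin interpolation between $\ell_2$ and $\ell_\infty$,

$$\|E\|_{p\to p}\le C\Gamma\zeta^{2/p}(d/\Gamma+\zeta^2)^{1-2/p}\le C\Gamma\min\{\zeta^{2/p},\,d/\Gamma+\zeta\}.$$

So $\|RE\|_{p\to p}\le1/2$ when $c$ is small. Since $\|Es\|_\infty\le C\eta$, equations (7) and (8) give $\|x\|_p\le C\zeta\kappa$. By Hölder's inequality,

$$|\xi_v^Tx|\le\Big(\sum_w|\xi_{vw}|\Big)^{1-1/p}n^{1/p}\|x\|_p\le C\Gamma N^{1/p}\|x\|_p.$$

Thus $\|f-Es\|_p\le C\Gamma\zeta\kappa$ and $\|f-Es\|_\infty\le C\Gamma N^{1/p}\zeta\kappa$. Lemma 2 gives

$$\mathcal E\le CN^{1/p}\zeta\kappa.\tag{11}$$

**Conclusion.** For small $c$, (6) combined with (10) or (11) gives $\kappa\le C$. The matrix $H=Y^TU$ satisfies $\|H^TH-I\|\le C\zeta^2$, so it is within $C\zeta^2$ of an orthogonal matrix. The columns of $\sqrt n(YH-U)$ are the vectors $x$. Hence $\operatorname{err}(Y)\le C(\mathcal E+\zeta^2)$, which proves both bounds.

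It remains to deduce exact recovery when $\varepsilon=\operatorname{err}(Y)$ is small. The rows of $\sqrt nU$ take $K$ values, at mutual distances $(n/n_k+n/n_l)^{1/2}\ge2$. On the rows of $\sqrt nYO$, the true partition has cost at most $n\varepsilon^2$.

An optimal K-means solution must have a center within $1/2$ of each of the $K$ values, since otherwise its cost is at least $c_0n(1/2-\varepsilon)^2$. These are all of its centers. Every row is strictly closest to the center of its own cluster, so the solution is $\{V_k\}$. For $K=2$, the two values have opposite signs and are bounded away from zero, so the sign rule also succeeds. ∎

### D. Proofs of Theorem 2(a) and Corollary 1

For Theorem 2(a), fix $p$ and $\epsilon$ with $1/p<\beta$ and $(1+\epsilon)\rho\le\phi(1/p)$. Take $B=1$ and $\Gamma=(1+\epsilon)d$. Then (3) holds, $\zeta\to0$, and

$$N^{1/p}\zeta^{2\gamma}=n^{(1-\alpha)/p-\gamma\alpha+o(1)}\to0.$$

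Apply Theorem 3(a) if $\gamma=1$, and Theorem 3(b) if $\gamma=1/2$.

For Corollary 1(a), replace each noise weight $X$ by $X1_{\{X\le\sqrt n\}}$. Then reset it to $\sqrt n$ with an independent probability chosen to restore the mean $t$. The fourth moment assumption gives $\Pr(X>\sqrt n)=o(n^{-2})$ and $\mathbb EX1_{\{X>\sqrt n\}}=o(n^{-3/2})$. The reset probability is therefore $o(n^{-2})$, and with probability $1-o(1)$ no weight changes.

Now divide all weights by $\sqrt n$. This preserves $Y$ and the ratios $t/t_i$, and gives the model of Section 3 with $d\asymp\sqrt n$. Failure follows from Theorem 1(c). Recovery follows from Theorem 3(a) with $B=\infty$, $\Gamma\asymp d$, and a fixed $p>2$ satisfying $\phi(1/p)>1-\epsilon$. Indeed, $N^{1/p}\zeta^2=O(n^{1/p-1/2}\log n)\to0$.

For Corollary 1(b), use Theorem 3(b) with $B=\infty$, $p=\log n$, and $\Gamma$ a large multiple of $d+\log n$. Here $N^{1/p}=e$ and $\phi(1/p)\ge2/\log n$. ∎

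### E. Proof of Theorem 2(b)

We put the same signal in every layer and make $V_2,\dots,V_K$ complete graphs. Let $\eta=\sqrt{d\log n}$.

Suppose first that $\rho_c=1$, and fix $\rho'\in(1,\rho)$. Apply Bernstein's inequality, as in Lemma 1, to a random graph on $V_1$ with edge probability $t/\rho'$. Some realization has $\lambda_j(L_1)=n_1t/\rho'+O(\eta)$ for all $j\ge2$. Both $t^*$ and $t^{**}$ are then $(1+o(1))t/\rho'$, and Theorem 1(c) applies.

From now on $\rho_c<1$. Thus $\beta=\gamma\alpha/(1-\alpha)<1/2$ and $\alpha<1/2$. Fix $\rho'$ with $\rho_c<\rho'<\min(\rho,1)$. Constants may depend on $\alpha$ and $\rho'$.

We write $\epsilon_n$ for any quantity that is $O(n^{-c})$, uniformly in all indices, for some $c>0$. The average of $x$ over a set $S$ is $\langle x\rangle_S$, and $\|x\|_S=\langle x^2\rangle_S^{1/2}$. Products of vectors are entrywise.

**Step 1: the construction.** Put $\mu=n_1t$ and $g=\mu/\rho'$. For $r>1$ let

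$$\omega(\theta)=(\theta-1)(r/\theta-1).$$

This function has positive derivative on $[1,\sqrt r)$. As $r\downarrow1$, $\omega(r^\beta)/\omega(\sqrt r)\to\phi(\beta)<\rho'$. So we can fix $r>1$ and $\theta\in(r^\beta,\sqrt r)$ with $\omega(\theta)=\rho'\omega(\sqrt r)$. Set $a=g/(\sqrt r-1)^2$. Then $a\asymp d$ and $a\omega(\theta)=\mu$.

Since $\theta>r^\beta$, we can fix $\tau$ with $\gamma\alpha/\log\theta<\tau<(1-\alpha)/\log r$. Let $h=\lfloor\tau\log n\rfloor$ and $m_j=\lfloor\frac12(1-1/r)n_1r^{-j}\rfloor$ for $0\le j\le h$. Then

$$\theta^h/d^\gamma\to\infty,\qquad d/m_h=\epsilon_n.\tag{12}$$

Divide $V_1$ into *cells* $S_0,\dots,S_h,F$ with $|S_j|=m_j$. Note that $|F|\ge n_1/2$. Place edges as follows.

- Each $S_j$ is a clique, and $F$ has no internal edges.
- There are $\lceil am_j\rceil$ edges between $S_j$ and $S_{j+1}$, for $j<h$.
- Each node of $F$ has $q=\lceil g\rceil$ neighbors in $S_0$.

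Spread the edges between cells evenly, which is possible because $d=o(m_h)$. Each node then meets $O(d)$ of them, so their Laplacian $M$ has norm $O(d)$. This is the fixed signal.

For the adaptive signal, move every $v\in F$ with $\delta_v>0$ into $S_0$, and complete the enlarged $S_0$ to a clique. This only adds edges. In that case $F$, $S_0$ and $M$ refer to the new cells from Step 3 on, while $m_0$ keeps its value.

We record the properties of the noise that will be needed. They hold together with probability $1-o(1)$. For every original cell $S$ and every $k\ge2$, Bernstein's inequality gives

$$\langle\delta_{\cdot k}\rangle_S=O(\eta/\sqrt{m_h})=\epsilon_n.\tag{13}$$

The vectors $(\delta_{vk})_{k\ge2}$, $v\in V_1$, are i.i.d. Their coordinates are independent, with fourth moments $O(d^2)$. Chebyshev's inequality gives, for the original $F$,

$$\langle\delta\,\delta_{\cdot k}\rangle_F=n_k\sigma^2+o(d).\tag{14}$$

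By the central limit theorem and uniform integrability, $\Pr(\delta_v\le0)\to1/2$ and $\bar\delta:=-\mathbb E[\delta_v\mid\delta_v\le0]\asymp\sqrt d$. The summands of $\delta_v$ are exchangeable. So Chebyshev's inequality gives, for the new $F$,

$$|F|\asymp n,\qquad\langle\delta_{\cdot k}\rangle_F=-\frac{n_k}{n-n_1}\bar\delta+o(\sqrt d).\tag{15}$$

The rest of the proof is deterministic.

**Step 2: the signal satisfies $t\le\rho t^*$.** It suffices to treat the fixed signal. Let $y\in\mathbb R^{V_1}$ have mean zero on $S_0$. Obtain $z$ by replacing $y$ on each $S_j$ by its mean $z_j$, and put $\tilde y=y-z$. The cliques contribute at least $m_h|\tilde y|^2$ to $y^TL_1y$. Hence

$$y^TL_1y\ge(m_h-Cd\log n)|\tilde y|^2+(1-1/\log n)\,z^TMz.$$

Since $z_0=0$, we have $z^TMz\ge q\sum_{v\in F}y_v^2+\sum_{j<h}am_j(z_{j+1}-z_j)^2$. Insert the inequality

$$(z_{j+1}-z_j)^2\ge(1-r^{-1/2})z_{j+1}^2-(r^{1/2}-1)z_j^2.$$

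For $j\ge1$, the resulting coefficient of $z_j^2$ is at least $(1-o(1))a(\sqrt r-1)^2m_j=(1-o(1))gm_j$.

Thus $y^TL_1y\ge(1-o(1))g|y|^2$ on a subspace of codimension one. By Courant–Fischer, $\lambda_2(L_1)\ge(1-o(1))g$. The other clusters have $\lambda_2(L_k)/n_k=1$, so $t\le(\rho'+o(1))t^*$.

**Step 3: the eigenvector equation on $V_1$.** Let $u$ be a column of $\sqrt nY$, with eigenvalue $\lambda$ and cluster means $\bar u_k=O(1)$. By Step 2 and (5), $\lambda=d+O(\eta)$ and $\|Qu\|_2=O(\eta/d)$. Since $u\perp\mathbf 1$,

$$\sum_{k\ge2}n_k(\bar u_1-\bar u_k)=n\bar u_1.\tag{16}$$

For $k\ge2$, the identity $(n_k+t(n-n_k)-\lambda)Qu=-QEu$ holds on $V_k$. So the part of $Qu$ outside $V_1$ has Euclidean norm $O(\eta/\sqrt n)$. Its image under $\Xi$ has Euclidean norm $O(\eta^2/\sqrt n)=\epsilon_n$, because $\alpha<1/2$.

Put $\mu'=\lambda-t(n-n_1)=\mu+O(\eta)$ and $\hat u=\mu\bar u_1/\mu'=\bar u_1+O(\eta/d)$. Let $y=u-\hat u$ on $V_1$. By (4),

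$$(L_1-\mu')y=f,\qquad f_v=-\chi_v-\delta_vy_v+\epsilon_n,\qquad\chi_v=\sum_{k\ge2}\delta_{vk}(\hat u-\bar u_k).\tag{17}$$

Here $\|\chi\|_\infty=O(\eta)$, and $\|y\|_F,\|y\|_{S_0}=O(\eta/d)$.

**Step 4: amplification along the cliques.** Let $z_j=\langle y\rangle_{S_j}$, let $\tilde y=y-z_j$ on $S_j$, and define

$$Z=\frac1d+\max_{0\le j\le h}\theta^{-j}\|y\|_{S_j}.$$

On $S_j$, equation (17) reads $|S_j|\tilde y=f+\mu'y-My$. Adjacent cells have comparable sizes, so

$$\|\tilde y\|_{S_j}\le C(\eta+d\theta^jZ)/m_j\le\epsilon_n\theta^jZ.\tag{18}$$

The second inequality uses (12), $dZ\ge1$, and $m_j\theta^j\ge cm_h\theta^h\ge cm_h\sqrt d$.

For sequences indexed by $0,\dots,h$, define

$$(Tz)_j=ar(z_j-z_{j-1})+a(z_j-z_{j+1}),\qquad1\le j\le h,$$

with the second term omitted when $j=h$. Average (17) over $S_j$, for $j\ge1$. The clique edges cancel. By the edge counts and (18), the remaining edges contribute $(Tz)_j+\epsilon_nd\theta^jZ$. By (13), $\langle f\rangle_{S_j}=O(\eta\theta^jZ)+\epsilon_n$. Therefore

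$$|((T-\mu)z)_j|\le\epsilon_nd\theta^jZ\qquad(1\le j\le h).\tag{19}$$

Put $\theta'=r/\theta>\theta$ and $b_h=\frac{\theta-1}{\theta'-1}(\theta/\theta')^h$. The sequence

$$\psi_j=\frac{\theta^j-b_h\theta'^{\,j}}{1-b_h}$$

solves $(T-\mu)\psi=0$, because $a\omega(\theta)=a\omega(\theta')=\mu$ and the formula gives $\psi_{h+1}=\psi_h$. It satisfies $\psi_0=1$, $\psi_1\to\theta$, and $\psi_j\asymp\theta^j$ for $j\le h$.

We compare $z$ with $z_0\psi$ by a maximum principle. Let $\vartheta=\theta(1+1/h)$ and $e=z-z_0\psi$. Since $e_0=0$, the maximum $G=\max_j|e_j|\vartheta^{-j}$ is attained at some $i\ge1$. Changing the sign of $e$ if necessary, assume $e_i=G\vartheta^i$. As $e_j\le G\vartheta^j$ for all $j$,

$$((T-\mu)e)_i\ge Ga\big(\omega(\vartheta)-\omega(\theta)\big)\vartheta^i\ge cGd\vartheta^i/h.$$

This also holds for $i=h$, since the omitted term $a(\vartheta^h-\vartheta^{h+1})$ is negative. Now (19) gives $G\le Ch\epsilon_nZ=o(Z)$. Since $\vartheta^j\le3\theta^j$, we obtain the first statement below. The second follows from it and (18):

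$$z_j=\psi_j\big(z_0+o(Z)\big),\qquad Z\le C(|z_0|+1/d).\tag{20}$$

**Step 5: an equation for $z_0$.** Let $z_F=\langle y\rangle_F$. Average (17) over $F$, and then sum it over $F\cup S_0$. Using (18),

$$(q-\mu')z_F-qz_0=\langle f\rangle_F+o(dZ),$$

$$am_0(z_0-z_1)-\mu'\big(|F|z_F+|S_0|z_0\big)=\sum_{v\in F\cup S_0}f_v+o(ndZ).$$

Note that $q-\mu'\asymp d$. Eliminate $z_F$, and substitute $z_1=\theta z_0+o(Z)$. This gives

$$-\Lambda z_0=\frac{\mu'|F|}{q-\mu'}\langle f\rangle_F+\sum_{v\in F\cup S_0}f_v+o(ndZ),\tag{21}$$

where

$$\Lambda=am_0(\theta-1)+\mu|S_0|+\frac{\mu q|F|}{q-\mu}\asymp nd.$$

By (20), the error term in (21) is $o(\Lambda|z_0|)+o(n)$.

**Step 6: the bias.** We claim that

$$z_0=-b\,d^{-\gamma}\big(\bar u_1+o(1)\big),\tag{22}$$

where $b\asymp1$ is positive and is the same for all columns $u$.

*Fixed signal.* At a node $v\in F$, equation (17) gives

$$(q-\mu')y_v=-\chi_v+\sum_{w\in S_0}W_{vw}y_w-\delta_vy_v+\epsilon_n.$$

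The terms after $-\chi_v$ have $\|\cdot\|_F$-norm $O(dZ+\log n)$. Multiply by $\delta_v$, average over $F$, and use (14) and (16):

$$\langle\delta y\rangle_F=-\frac{\langle\delta\chi\rangle_F}{q-\mu'}+O\Big(\eta Z+\frac{\eta\log n}d\Big)=-\frac{n\sigma^2\bar u_1}{q-\mu}+o(dZ).$$

With (13), this gives $\langle f\rangle_F=n\sigma^2\bar u_1/(q-\mu)+o(dZ)$. Also $\langle f\rangle_{S_0}=O(\eta Z)+\epsilon_n=o(dZ)$. Since $n\sigma^2\asymp d$, (21) yields (22) with $\gamma=1$.

*Adaptive signal.* The averages of $\delta y$ over $F$ and $S_0$ are $O(\eta^2/d)=O(\log n)$. The set $F\cup S_0$ is a union of original cells, so (13) gives $\sum_{F\cup S_0}f_v=O(n\log n)$. By (15) and (16),

$$\langle f\rangle_F=\frac n{n-n_1}\,\bar\delta\,\bar u_1+o(\sqrt d).$$

Since $\bar\delta\asymp\sqrt d$, (21) yields (22) with $\gamma=1/2$.

**Step 7: misclassification.** Let $\mathbf c_k$ be the mean of the rows of $\sqrt nY$ over $V_k$. By (12), (20) and (22), the mean of the rows over $S_h$ is

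$$-A\big(\mathbf c_1+o(1)\big),\qquad A=b\,\psi_hd^{-\gamma}\to\infty.$$

By (5), $\|YY^T-UU^T\|\to0$. Hence $\mathbf c_1^T(\mathbf c_1-\mathbf c_2)=n/n_1+o(1)$. The affine function $\mathbf x\mapsto|\mathbf x-\mathbf c_1|^2-|\mathbf x-\mathbf c_2|^2$ therefore has mean $2A(n/n_1+o(1))>0$ over the rows in $S_h$.

So some node of $V_1$ is strictly closer to $\mathbf c_2$ than to $\mathbf c_1$. Reassigning it lowers the K-means cost, and exact recovery fails. For $K=2$, the means of $u$ over $S_h$ and over $V_1$ have opposite signs, so the sign rule fails as well. ∎
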